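# A Short Convergence Proof for the Superiorized EM Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short, self-contained proof of the theorem of Luo and Zhou on the convergence of the perturbed expectation maximization (EM) iteration. We first collect the effect of a perturbation into one error term. Secondly, we compare the iterates with an arbitrary minimizer of the Kullback–Leibler distance, which shows that every cluster point is optimal before convergence is known. The separate fixed-point argument and the Kuhn–Tucker analysis of the original proof are then unnecessary. Furthermore, the hypotheses that the step lengths vanish and the directions are bounded can be dropped.

## 1 Introduction

In single-photon emission computed tomography (SPECT), the distribution of a radioactive tracer is estimated from photon counts. Discretization leads to a system

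$$Ax=b,\qquad x\ge 0,$$

with a nonnegative matrix $A=(a_{ij})\in\mathbb R^{M\times N}$ and noisy data $b$. The EM algorithm [1] treats this system by minimizing the Kullback–Leibler (K-L) distance between $b$ and $Ax$. Its convergence was established in [2, 3, 4], and shorter proofs were given in [5, 6].

Superiorization [7, 8] brings prior knowledge into such an algorithm by perturbing each iterate so as to reduce a second function, for instance the total variation. Luo and Zhou [9, Theorem 2.3] proved that the perturbed EM iteration converges under three conditions, called positivity, vanishing and decreasing. The authors of [10] later studied perturbed scaled gradient methods, assuming summable perturbations and a strongly convex objective. The authors of [11] treated incremental variants with diminishing step sizes. Neither setting contains the theorem of [9], and we know of no proof of that theorem besides the original one.

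The proof in [9] has four parts. Firstly, the K-L distance is shown to decrease. Secondly, a cluster point is shown to be a fixed point, by passing to the limit in a quoted descent inequality for the classic iteration. Thirdly, the whole sequence is shown to converge. Lastly, the Kuhn–Tucker conditions are verified at the zero components of the limit by contradiction.

In this paper, we prove optimality before convergence. A single inequality, (11) below, used twice, then replaces the last three parts. For the unperturbed iteration, this order of argument is the one used by Zhao [6], and it rests on an inequality going back to Csiszár and Tusnády [3]. The obstacle in the perturbed case is that the decreasing condition refers to a cluster point, which is not yet known to be a minimizer. We overcome it by keeping a remainder that is discarded in the descent estimate of [9]. The sharper estimate controls the error at every minimizer.

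The proof is given in section 2, and it uses no quoted result on the EM algorithm. A consequence for the superiorized algorithm is drawn in section 3, and section 4 concludes.

## 2 Perturbation Resilience of the EM Iteration

We keep the standing assumptions of [9]: $b_i>0$ for all $i$, and $\sum_i a_{ij}=1$ for all $j$. No row of $A$ is zero, since otherwise the iteration is undefined. Put $B=\sum_i b_i$ and $d_i(x)=(Ax)_i$. For $x\ge0$ with $Ax>0$, the EM operator $P$ is given by

$$g_{ij}(x)=\frac{a_{ij}b_i}{d_i(x)},\qquad f_j(x)=\sum_i g_{ij}(x),\qquad P_j(x)=x_jf_j(x).$$

With lengths $\beta_k\ge0$ and directions $v^k\in\mathbb R^N$, the perturbed iteration is

$$y^k=x^k+\beta_kv^k,\qquad x^{k+1}=P(y^k).\tag{1}$$

The K-L distance and the objective function, written $I_A^b$ in [9], are

$$I(w,x)=\sum_j\Big(w_j\ln\frac{w_j}{x_j}-w_j+x_j\Big),\qquad F(x)=I(b,Ax),$$

where a logarithm with coefficient zero is omitted. We also use the function

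$$h(t)=t-1-\ln t\ge0,\qquad t>0,$$

for which $h(t_n)\to0$ if and only if $t_n\to1$. The $j$th term of $I(w,x)$ is $w_jh(x_j/w_j)$ if $w_j>0$, and $x_j$ if $w_j=0$. Hence $I\ge0$, and $I(w,x^n)\to0$ if and only if $x^n\to w$.

For $x,y\ge0$ with $Ax,Ay>0$, the definitions and the relation $\sum_i d_i(x)=\sum_jx_j$ give

$$F(y)-F(x)=\sum_i b_i\ln\frac{d_i(x)}{d_i(y)}+\sum_j(y_j-x_j),\tag{2}$$

$$\sum_jx_j\,g_{ij}(y)=b_i\,\frac{d_i(x)}{d_i(y)}.\tag{3}$$

In particular $\sum_jP_j(y)=B$. So if all $y^k$ are positive, then $x^k>0$ and $\sum_jx_j^k=B$ for $k\ge1$, and $\{x^k\}$ has a convergent subsequence.

We need two classical facts about minimizers, and include their proofs, following [6, Lemmas 1 and 3].

**Theorem 2.1.** *The function $F$ attains its minimum $F^*$ on $\mathbb R^N_+$, and every minimizer $w$ has the following properties.*

1. *$P(w)=w$, and hence $\sum_jw_j=B$.*
2. *For every $y>0$,*
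$$\sum_jw_j\ln f_j(y)\ \ge\ \sum_ib_i\ln\frac{d_i(w)}{d_i(y)}.\tag{4}$$

**Proof:** The function $F(x)=\sum_ib_ih(d_i(x)/b_i)$ is continuous from $\mathbb R^N_+$ to $[0,\infty]$. It is finite exactly when $Ax>0$, and it tends to infinity with $\sum_jx_j$. So a minimizer $w$ exists, and $Aw>0$. If $w_j>0$, then $0=\partial_jF(w)=1-f_j(w)$, which proves the first property. For such $j$ the weights $g_{ij}(w)$ sum to one over $i$, and concavity gives

$$\ln f_j(y)=\ln\sum_ig_{ij}(w)\frac{d_i(w)}{d_i(y)}\ \ge\ \sum_ig_{ij}(w)\ln\frac{d_i(w)}{d_i(y)}.$$

Multiply by $w_j$, sum over $j$, and use $\sum_jw_jg_{ij}(w)=b_i$. ∎

To state the main theorem, let $S_k^-=\{j: v_j^k<0\}$, $S_k^+=\{j: v_j^k>0\}$ and

$$\alpha_k=\beta_k\max_{j\in S_k^-}\frac{-v_j^k}{y_j^k},\qquad \gamma_k=\beta_k\min_{j\in S_k^+}\frac{v_j^k}{y_j^k},$$

where an extremum over the empty set is zero.

**Theorem 2.2.** *Let $\rho>0$, and let $\{x^k\}$ be generated by (1) from $x^0>0$. Assume the following conditions.*

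1. *Positivity: $y^k>0$ for all $k$.*
2. *Decreasing: for the limit $\hat x$ of some convergent subsequence of $\{x^k\}$, and for all $k$,*
$$\alpha_kB_k^--\gamma_kB_k^++\beta_k\sum_jv_j^k\ <\ F(y^k)-F(x^{k+1}),\tag{5}$$
*where*
$$B_k^-=\max\Big\{\rho+\sum_{j\in S_k^-}x_j^{k+1},\ \sum_{j\in S_k^-}\hat x_j\Big\},\qquad B_k^+=\min\Big\{\sum_{j\in S_k^+}x_j^{k+1},\ \sum_{j\in S_k^+}\hat x_j\Big\}.$$

*Then we have four propositions.*

1. *$F(x^{k+1})\le F(x^k)$ for all $k$.*
2. *$P(\hat x)=\hat x$.*
3. *$I(\hat x,x^{k+1})\le I(\hat x,x^k)$ for all $k$, and $x^k\to\hat x$.*
4. *$\hat x$ minimizes $F$ on $\mathbb R^N_+$.*

*In each of propositions 1 and 3, equality is equivalent to having both $P(x^k)=x^k$ and $\beta_kv^k=0$.*

This is [9, Theorem 2.3] without the hypotheses that $\beta_k\to0$ and that $\{v^k\}$ is bounded. The appearance of $\hat x$ in the decreasing condition is part of the original statement. Initial images with zero components are covered in remark 2.3.

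**Proof:** We measure the $k$th perturbation by

$$s_j^k=\frac{x_j^k}{y_j^k},\qquad t_i^k=\frac{d_i(x^k)}{d_i(y^k)},\qquad E_k(w)=\sum_jw_j(s_j^k-1)-\sum_ib_i\ln t_i^k .$$

Since $s_j^k-1=-\beta_kv_j^k/y_j^k$, every $w\ge0$ satisfies

$$E_k(w)\le\alpha_k\sum_{j\in S_k^-}w_j-\gamma_k\sum_{j\in S_k^+}w_j-\sum_ib_i\ln t_i^k.\tag{6}$$

By (2), we have $F(y^k)=F(x^k)+\sum_ib_i\ln t_i^k+\beta_k\sum_jv_j^k$. Thus (5) reads

$$\alpha_kB_k^--\gamma_kB_k^+-\sum_ib_i\ln t_i^k<F(x^k)-F(x^{k+1}).\tag{7}$$

Taking $w=x^{k+1}$ and $w=\hat x$ in (6) and comparing with (7), we obtain

$$\rho\alpha_k+E_k(x^{k+1})<F(x^k)-F(x^{k+1}),\tag{8}$$

$$E_k(\hat x)<F(x^k)-F(x^{k+1}).\tag{9}$$

**1. Proof of proposition 1.** By (3), $\sum_jx_j^{k+1}s_j^k=\sum_jx_j^kf_j(y^k)=\sum_ib_it_i^k$. Also $\sum_jx_j^{k+1}=\sum_ib_i$. Therefore $E_k(x^{k+1})=\sum_ib_ih(t_i^k)$, and (8) becomes

$$0\le\rho\alpha_k+\sum_ib_ih(t_i^k)<F(x^k)-F(x^{k+1}).\tag{10}$$

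So $F(x^k)$ decreases to a limit $F_\infty\ge F^*$. The right side of (10) then tends to zero, which forces $\alpha_k\to0$ and $t_i^k\to1$ for every $i$.

**2. Proof of propositions 2 and 4.** Let $w$ be any minimizer. We have $x_j^{k+1}/x_j^k=f_j(y^k)/s_j^k$ and $\sum_jx_j^{k+1}=\sum_jw_j$. Hence

$$\begin{aligned}
I(w,x^k)-I(w,x^{k+1})
&=\sum_jw_j\ln f_j(y^k)-\sum_jw_j\ln s_j^k+\sum_j(x_j^k-w_j)\\
&\ge\sum_ib_i\ln\frac{d_i(w)\,t_i^k}{d_i(x^k)}-\sum_jw_j(s_j^k-1)+\sum_j(x_j^k-w_j)\\
&=F(x^k)-F^*-E_k(w).
\end{aligned}\tag{11}$$

The second line uses (4) and $\ln s\le s-1$, and the third uses (2).

By (6) and step 1, $E_k(w)\le B\alpha_k-\sum_ib_i\ln t_i^k$, and this bound tends to zero. If $F_\infty>F^*$, then by (11) the finite, nonnegative numbers $I(w,x^k)$ would drop by at least $(F_\infty-F^*)/2$ at every large $k$, which is impossible. So $F(\hat x)=F_\infty=F^*$ by continuity. Thus $\hat x$ is a minimizer, and it is a fixed point by theorem 2.1.

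**3. Proof of proposition 3.** We may now take $w=\hat x$ in (11). With (9), this gives

$$I(\hat x,x^k)-I(\hat x,x^{k+1})>F(x^{k+1})-F^*\ge0.\tag{12}$$

The sequence $I(\hat x,x^k)$ decreases, and it tends to zero along a subsequence. Hence it tends to zero, and $x^k\to\hat x$.

Finally, (10) and (12) are strict, so equality never occurs in propositions 1 and 3. A step with $P(x^k)=x^k$ and $\beta_kv^k=0$ never occurs either, since $x^{k+1}=x^k$ contradicts (10). This proves the last assertion. ∎

The following remarks extend the statement.

**Remark 2.3.** Any $x^0\ge0$ is allowed. Since $x^1>0$, the theorem applies from $k=1$ on, and only the two inequalities at $k=0$ remain. Each is trivially strict if its right side is infinite. If $F(x^0)<\infty$, then $Ax^0>0$ and the derivation of (10) is unchanged. If $I(\hat x,x^0)<\infty$, then $x_j^0>0$ whenever $\hat x_j>0$. So again $Ax^0>0$, and the derivation of (12) is unchanged.

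**Remark 2.4.** The theorem remains true with $\le$ in (5), and then the equality cases can occur. Steps 1–3 hold with $\le$ in (7)–(10) and $\ge$ in (12). For the equality cases we use Cover's inequality [2],

$$F(x)-F(P(x))\ge I(P(x),x),\qquad x>0.\tag{13}$$

To prove it, note that concavity gives $\ln\frac{d_i(P(x))}{d_i(x)}\ge\sum_j\frac{a_{ij}x_j}{d_i(x)}\ln f_j(x)$. Multiply by $b_i$, sum over $i$, and apply (2).

Suppose $F(x^{k+1})=F(x^k)$. Then (10) gives $\alpha_k=0$ and $t_i^k=1$ for all $i$, that is, $y^k\ge x^k$ and $Ay^k=Ax^k$. As the columns of $A$ sum to one, $y^k=x^k$, and (13) gives $P(x^k)=x^k$.

Suppose instead that $I(\hat x,x^{k+1})=I(\hat x,x^k)$. Then (12) gives $F(x^l)=F^*$ for all $l\ge k+1$. By the first case the sequence is constant from $k+1$ on, so $\hat x=x^{k+1}$. Thus $I(\hat x,x^k)=0$ and $x^k=x^{k+1}$, and the first case applies at step $k$. The converse implications are immediate.

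**Remark 2.5.** Summing (12) and using proposition 1 gives

$$F(x^k)-F^*\le\frac{I(\hat x,x^0)}{k},\qquad k\ge1.$$

So the $O(1/k)$ rate of the classic iteration [6] survives the perturbations.

## 3 Superiorization of the EM Algorithm

For a given convex function $\phi$, Algorithm 1 of [9] chooses a descent direction $v^k$ of $\phi$. It shortens $\beta_k$ until $y^k>0$, $\phi(y^k)\le\phi(x^k)$ and (5) hold. Because $\hat x$ is not available during the computation, the implementation in [9] replaces $\sum_{j\in S_k^\pm}\hat x_j$ by $|S_k^\pm|B/N$. The theorem of [9] does not cover this replacement, but the proof above still yields optimality.

**Corollary 3.1.** *Let $\rho>0$, and let $\{x^k\}$ be an infinite sequence generated by (1) with $x^0>0$ and all $y^k>0$. Assume that (5) holds for all $k$ with some numbers*

$$B_k^-\ge\rho+\sum_{j\in S_k^-}x_j^{k+1},\qquad B_k^+\le\sum_{j\in S_k^+}x_j^{k+1}.$$

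*Then $F(x^k)$ decreases to $F^*$, and every cluster point of $\{x^k\}$ is a minimizer. If the minimizer is unique, $\{x^k\}$ converges to it.*

**Proof:** These bounds suffice for (8), and steps 1 and 2 do not use (9). Hence $F(x^k)$ decreases to $F^*$. The other claims follow because $F$ is continuous and $\{x^k\}$ is bounded. ∎

## 4 Conclusions and Discussions

The convergence theorem for the perturbed EM iteration reduces to the estimates (10) and (11), which use only the concavity of the logarithm. The proof also separates the two roles of the decreasing condition. The part involving $\rho$ and $x^{k+1}$ can be checked during the computation, and it gives optimality. The part involving $\hat x$ is used only to make $I(\hat x,x^k)$ monotone.

Two questions beyond that theorem are not settled here. One is whether the whole sequence in corollary 3.1 converges when the minimizer is not unique. The other is the convergence of Algorithm 2 of [9], which replaces (5) by the mere decrease of $F$.

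## References

[1] L. A. Shepp and Y. Vardi, "Maximum likelihood reconstruction for emission tomography," *IEEE Trans. Med. Imaging*, vol. 1, pp. 113–122, 1982.

[2] T. M. Cover, "An algorithm for maximizing expected log investment return," *IEEE Trans. Inform. Theory*, vol. 30, pp. 369–373, 1984.

[3] I. Csiszár and G. Tusnády, "Information geometry and alternating minimization procedures," *Statistics & Decisions*, Suppl. 1, pp. 205–237, 1984.

[4] Y. Vardi, L. A. Shepp and L. Kaufman, "A statistical model for positron emission tomography," *J. Amer. Statist. Assoc.*, vol. 80, pp. 8–20, 1985.

[5] A. N. Iusem, "A short convergence proof of the EM algorithm for a specific Poisson model," *Braz. J. Probab. Stat.*, vol. 6, pp. 57–67, 1992.

[6] R. Zhao, "Convergence rate analysis of the multiplicative gradient method for PET-type problems," arXiv:2109.05601.

[7] D. Butnariu, R. Davidi, G. T. Herman and I. G. Kazantsev, "Stable convergence behavior under summable perturbations of a class of projection methods for convex feasibility and optimization problems," *IEEE J. Sel. Top. Signal Process.*, vol. 1, pp. 540–547, 2007.

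[8] Y. Censor, R. Davidi and G. T. Herman, "Perturbation resilience and superiorization of iterative algorithms," *Inverse Problems*, vol. 26, 065008, 2010.

[9] S. Luo and T. Zhou, "Superiorization of EM algorithm and its application in single-photon emission computed tomography (SPECT)," arXiv:1209.6116.

[10] W. Jin, Y. Censor and M. Jiang, "Bounded perturbation resilience of projected scaled gradient methods," arXiv:1507.07302.

[11] E. S. Helou, M. V. W. Zibetti and E. X. Miqueles, "Superiorization of incremental optimization algorithms for statistical tomographic image reconstruction," arXiv:1608.04952.
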